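\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\pe}{\widehat e}
\newcommand{\sg}{\operatorname{sgn}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Sharp Mixing Conditions for Moment Stability of\\
Sign-Error Algorithms with Bounded Signals\\ and Markovian Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how slowly the regressors of the constant-stepsize
sign-error algorithm may mix. The parameter is a finite-state Markov chain in
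$\rr^r$, $r\ge2$. The noise is i.i.d., bounded, and without atoms. The
regressors are bounded and stationary, with a nonsingular second moment matrix.
The three sequences are independent. Given $p>0$ and $\rho_k\downarrow0$, the
$p$th moment of the parameter error is bounded for all regressors with strong
mixing coefficients at most $\rho_k$ if and only if
$\sum_k k^{p/2-1}\rho_k<\infty$. The same series governs the time-averaged
moment of order $p+1$ of the prediction error. When it diverges, a single
regressor process sends both moments to infinity for every such noise and chain
and for every stepsize. The cause is a period-two component of the error signs,
which no such noise removes at all input amplitudes. When the mixing
coefficients are summable, and the noise has median zero and positive density
there, the limiting mean squares error is $O(\mu+\e/\mu)$, where $\mu$ is the
stepsize and $\e$ is the switching rate.

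\vskip .1in
\noindent{\bf Key Words.} Sign-error algorithms, Markovian parameters, strong
mixing, parameter drift, lower bounds.
\end{abstract}

\section{Introduction}

The sign-error algorithm adapts a linear filter using one bit of each prediction
error. Besides being cheap, it has a reputation for stability. Gersho
\cite{Gersho} showed that its average absolute prediction error stays bounded
whatever the stepsize.

Bounds on the parameter error need the regressors to explore all directions.
This is usually ensured by a condition of weak dependence. Hashemi, Yin, and Wang
\cite{HYW} study the algorithm when the parameter is a slowly switching Markov
chain. Their mean squares analysis assumes a condition of uniform mixing type:
certain conditional expectations must approach their means at a summable rate,
uniformly over the past. Other results for dependent data include Eweda's bounds
on the time-averaged absolute parameter error \cite{Eweda}, and the bounds of
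Chau, Kumar, R\'asonyi, and Sabanis \cite{CKRS} for discontinuous fixed-gain
recursions under a form of $L$-mixing. With decreasing stepsizes and expanding
truncations, Chen and Yin \cite{CY} obtain convergence for stationary ergodic
signals. All these conditions are sufficient ones. They leave open whether a
constant stepsize calls for any rate of mixing at all.

There is a good reason to expect that it does not. If the noise is white and
independent of the regressors, the least mean squares (LMS) algorithm with a
small stepsize is bounded in mean square for \emph{every} bounded regressor
sequence independent of the chain (Proposition~\ref{lms}). We show that the sign
operator destroys this property, and we find exactly how much mixing restores it.

Consider bounded stationary regressors with nonsingular second moment matrix in
dimension at least two, and independent i.i.d.\ bounded noise without atoms.
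A bound $\rho_k$ on the strong mixing coefficients guarantees a bounded mean
squares parameter error precisely when $\sum_k\rho_k<\infty$. It guarantees a
bounded time-averaged squared prediction error precisely when
$\sum_k\rho_k/\sqrt k<\infty$. Theorem~\ref{main} gives the criterion for other
moments. The counterexample depends only on $\{\rho_k\}$ and the dimension. It
therefore cannot be defeated by reducing the stepsize or by adding bounded
i.i.d.\ dither, and it applies to symmetric noise and constant parameters.

The mechanism is as follows. With a constant regressor the algorithm is a delta
modulator, whose state alternates between two lattices. Its signs can thus
contain a component proportional to $(-1)^n$, called an idle tone. We prove that
if the tone vanished for all amplitudes and offsets, the noise distribution
function would be analytic at the edge of its support, which is impossible.
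A weak alternating second coordinate in the regressor then converts the tone
into a drift of order $\sqrt n$. Finally, we insert such episodes into a
stationary process with a prescribed bound on its mixing rate.

Several ingredients have precedents. Sethares, Lawrence, Johnson, and Bitmead
\cite{SLJB} showed that LMS can drift under decaying excitation and a suitably
matched disturbance. Here the disturbance is white, and the algorithm generates
the matching signal itself. Idle patterns and the limitations of dither in
one-bit converters are discussed in \cite{Iwersen,LV}. Our regularity lemma
combines the smoothing technique described by J\'arai \cite{Jarai} with Abel's
method of reducing a functional equation to differential equations. Series like
ours also govern rates in the strong law for mixing sequences \cite{Berbee,Rio},
and Lemma~\ref{tail} is an estimate of that kind.

Section~\ref{sec:for} gives the model and the main theorem. Upper bounds are
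derived in Section~\ref{sec:up}, and the counterexample is built in
Section~\ref{sec:div}. Section~\ref{sec:rate} obtains matching growth rates and
tails under polynomial mixing. Section~\ref{sec:ex} computes the tone for uniform
noise. It also shows why the constants in our lower bounds, which depend on the
stepsize, can be very small.

\section{Problem Formulation}\label{sec:for}

As in \cite{HYW}, the observations are $y_n=\ph_n'\al_n+e_n$ with
$\ph_n,\al_n\in\rr^r$. Starting from a nonrandom $\theta_0$, the algorithm is
\begin{equation}\label{alg}
\theta_{n+1}=\theta_n+\mu\ph_ns_n,\qquad s_n=\sg(\pe_n),\qquad
\pe_n=y_n-\ph_n'\theta_n .
\end{equation}
We call $\pe_n$ the prediction error and $\tth_n=\al_n-\theta_n$ the parameter
error. Dividing $\al_n,e_n,\theta_n,\mu$ by a common positive constant does not
change the signs, so we take $0<\mu\le1$ without loss of generality. The
following conditions will be used.

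\begin{itemize}
\item[(A1)] $\al_n$ is a Markov chain on distinct points $a_1,\dots,a_{m_0}$,
$m_0\ge1$, with any initial law and transition matrix $P^\e=I+\e Q$. Here
$Q=(q_{ij})$ is an irreducible generator, $0<\e\le1$, and $\e\max_i|q_{ii}|<1$.

\item[(A2)] The $e_n$ are i.i.d.\ and bounded, with a continuous distribution
function $F$. The sequences $\{\ph_n\}$, $\{\al_n\}$, $\{e_n\}$ are independent,
and $|\ph_n|\le1$.

\item[(A3)] $\{\ph_n:n\in\zz\}$ is stationary, $E\ph_0\ph_0'$ is positive
definite, and the strong mixing coefficients
\[
\chi(k)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\
A\in\sigma(\ph_n,n\le0),\ B\in\sigma(\ph_n,n\ge k)\big\},\quad k\ge1,
\]
tend to zero. We put $\chi(0)=1$.

\item[(A4)] The function $g(u)=E\sg(u+e_0)$ satisfies $g(0)=0$ and has a positive
derivative at $0$.
\end{itemize}

\begin{rem}{\rm
The case $m_0=1$ is that of a constant parameter. Condition (A4) is needed only
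in Theorem~\ref{mse}. Our noise model is narrower than that of \cite{HYW}, which
allows dependent noise. This restricts Theorem~\ref{mse}, but strengthens the
counterexample. In our model, the mixing condition of \cite{HYW} is a summable
almost sure bound on $E[\ph_k\ph_k'\,|\,\ph_n,n<0]-E\ph_0\ph_0'$. It is not
formally comparable with a condition on $\chi$. The essential difference is that
strong mixing tolerates rare pasts after which the excitation stays poor for a
long time.
}\end{rem}

An \emph{envelope} is a nonincreasing sequence $\rho=(\rho_k)_{k\ge1}$ with
$\rho_1\le1/2$ and $\rho_k\to0$. The bound on $\rho_1$ costs nothing, since
$\chi(k)\le1/4$ for $k\ge1$. Let $\mathcal I(\rho)$ be the class of regressor
processes satisfying $|\ph_n|\le1$, (A3), and $\chi(k)\le\rho_k$ for all $k\ge1$.

\begin{thm}\label{main}
Let $r\ge2$ and $p>0$, and let $\rho$ be an envelope. Fix $\mu$, $\theta_0$, and
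any chain and noise as in {\rm(A1)--(A2)}. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\sum_{k\ge1}k^{p/2-1}\rho_k<\infty$.
\item[\rm(ii)] $\sup_nE|\tth_n|^p<\infty$ for every process in $\mathcal I(\rho)$.
\item[\rm(iii)] $\sup_{n\ge1}n^{-1}\sum_{k<n}E|\pe_k|^{p+1}<\infty$ for every
process in $\mathcal I(\rho)$.
\end{itemize}
\end{thm}

The proof is finished in Section~\ref{sec:div}. Throughout, $K$ and $c$ are
positive constants that may change from line to line and never depend on time.
They may depend on $\mu$ and $\e$ unless we say otherwise.

\section{Error Bounds}\label{sec:up}

\begin{thm}\label{mom}
Assume {\rm(A1)--(A3)}. Then $\{\theta_n\}$ is tight. If also
$\chi(k)=O(k^{-\gamma})$ for some $\gamma>0$, then for each $p>0$ and all $n\ge1$,
\[
E|\tth_n|^p+\frac1n\sum_{k<n}E|\pe_k|^{p+1}
\le K\Big(1+\sum_{k=1}^nk^{p/2-1}\chi(k)\Big).
\]
\end{thm}

\begin{thm}\label{mse}
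Assume {\rm(A1)--(A4)}. There are $K,c>0$, independent of $\mu$ and $\e$, with
\[
E|\tth_n|^2\le K\Big(e^{-c\sqrt{\mu n}}+\frac\e\mu+\mu\sum_{k=0}^n\chi(k)\Big).
\]
In particular, $\sum_k\chi(k)<\infty$ implies
$\limsup_nE|\tth_n|^2=O(\mu+\e/\mu)$.
\end{thm}

Both theorems rest on two lemmas, whose constants do not depend on $\mu$ or $\e$.
Block $j$ consists of the times $jL,\dots,jL+L-1$. It is \emph{good} if
$\sum\ph_n\ph_n'\ge I$ over the block, and \emph{bad} otherwise. Let $B_j$ be the
indicator that block $j$ is bad. By (A3) and the ergodic theorem, we can fix $L$
with $EB_0\le1/16$. Define
\[
T_J=\max\{t\in\{0,\dots,J\}:\ B_{J-1}+\dots+B_{J-t}\ge t/2\}.
\]
Thus, for $T_J<t\le J$, most of the $t$ blocks preceding block $J$ are good.

\begin{lem}\label{path}
If $0\le t\le J$ and $n$ lies in block $J-t$, then
$|\theta_n|^2\le K(1+\mu T_J+\mu t)$.
\end{lem}

\para{Proof.} Since $y_n$ is bounded,
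\begin{equation}\label{basic}
s_n\ph_n'\theta_n=s_ny_n-|\pe_n|\le K-|\ph_n'\theta_n|.
\end{equation}
Hence $|\theta_{n+1}|^2\le|\theta_n|^2-2\mu|\ph_n'\theta_n|+K\mu$. Put
$V_j=|\theta_{jL}|^2$. Each step has length at most one, so
$\sum|\ph_n'\theta_n|\ge\sqrt{V_j}-L^2$ over a good block $j$. For some constant
$K_0\ge|\theta_0|$ we therefore have
\[
V_{j+1}\le V_j+K_0\mu-2\mu(1-B_j)\sqrt{V_j}.
\]
If $V_j>K_0^2$, this gives $V_{j+1}\le V_j+K_0\mu(2B_j-1)$. Let $j=J-t$, and let
$i\le j$ be the last index with $V_i\le K_0^2$. Either $i=j$, or
\[
V_j\le K_0^2+K_0\mu+K_0\mu\sum_{l=i+1}^{j-1}(2B_l-1).
\]
Extending the sum to $l=J-1$ changes it by at most $t$. The extended sum is
negative if it has more than $T_J$ terms, and is at most $T_J$ otherwise.
Finally, $|\theta_n-\theta_{jL}|\le L$. \qed

\begin{lem}\label{tail}
The family $\{T_J\}$ is tight. Put $\bar\chi_m=m^{-1}\sum_{k=0}^{m-1}\chi(k)$.
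For each integer $d\ge1$ and each $p>0$, uniformly in $J$ and $m\ge1$,
\begin{align}
P(8dm<T_J\le16dm)&\le K\big(\bar\chi_m^{\,d}+\chi(m)\big),\label{tail1}\\
ET_J^{p/2}&\le K+K\sum_{m=1}^Jm^{p/2-1}\big(\bar\chi_m^{\,d}+\chi(m)\big).
\label{tail2}
\end{align}
\end{lem}

\para{Proof.} Each $T_J$ is stochastically smaller than
$\sup\{t\ge0:B_{-1}+\dots+B_{-t}\ge t/2\}$. This variable is finite by the
ergodic theorem, which proves tightness.

Split the $16dm$ blocks preceding block $J$ into $16d$ groups of $m$ consecutive
blocks. Call a group heavy if more than $m/8$ of its blocks are bad. Since
$|\operatorname{cov}(B_0,B_k)|\le\chi(k)$, Chebyshev's inequality shows that a
group is heavy with probability at most $512\bar\chi_m$.

On the event in \eqref{tail1}, the groups contain more than $4dm$ bad blocks.
Then more than $2d$ groups are heavy, and among them are $d$ pairwise nonadjacent
ones. Nonadjacent groups are more than $m$ time units apart. So $d$ specified
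such groups are all heavy with probability at most
$(512\bar\chi_m)^d+d\chi(m)$. A union bound gives \eqref{tail1}. To get
\eqref{tail2}, sum over $m=1,2,4,\dots$ and use that $\chi(m)$ and $\bar\chi_m$
are nonincreasing. \qed

\para{Proof of Theorem~\ref{mom}.} Lemma~\ref{path} gives
$|\theta_n|^2\le K(1+T_J)$ with $J=\lfloor n/L\rfloor$, and tightness follows. If
$\chi(k)=O(k^{-\gamma})$, then $\bar\chi_m=O(m^{-\min(\gamma,1/2)})$. Choose $d$
so large that $\sum_mm^{p/2-1}\bar\chi_m^{\,d}<\infty$. Then \eqref{tail2} bounds
$E|\theta_n|^p$, and hence $E|\tth_n|^p$, as claimed.

Next let $W(\theta)=(1+|\theta|^2)^{1+p/2}$. Taylor's formula and \eqref{basic}
give
\[
W(\theta_{n+1})-W(\theta_n)
\le(1+|\theta_n|^2)^{p/2}\big(K-2\mu|\ph_n'\theta_n|\big)
\le K(1+|\theta_n|^p)-2\mu|\ph_n'\theta_n|^{p+1}.
\]
Take expectations, sum, and use the boundedness of $y_n$. \qed

\para{Proof of Theorem~\ref{mse}.} All constants in this proof are independent of
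$\mu$ and $\e$. Let $E^\ph$ denote expectation given all the regressors, and put
$Y_j=E^\ph|\tth_{jL}|^2$. On $\{T_J>1/\mu\}$, Lemma~\ref{path} gives
$Y_J\le K\mu T_J$.

Suppose now that $T_J\le1/\mu$. In block $j=J-t$ we have $|\tth_n|\le Kw_t$,
where $w_t=\sqrt{1+\mu t}$. Put $u_n=\ph_n'\tth_n$. The conditional mean of $s_n$
is $g(u_n)$, and the conditional probability of a jump is at most $K\e$. Thus
\[
E^\ph|\tth_{n+1}|^2\le E^\ph|\tth_n|^2-2\mu E^\ph u_ng(u_n)+\mu^2+K\e w_t.
\]
By (A4) and monotonicity, $ug(u)\ge c\min(u^2,|u|)$. So
$u_ng(u_n)\ge cu_n^2/w_t$. Summing over a good block,
\[
\sum E^\ph u_n^2\ge\tfrac12Y_j-\sum E^\ph|\tth_n-\tth_{jL}|^2
\ge\tfrac12Y_j-K(\mu^2+\e).
\]
Consequently, for some $c\in(0,1)$,
\[
Y_{j+1}\le\big(1-c\mu(1-B_j)/w_t\big)Y_j+K(\mu^2+\e)w_t,\qquad j=J-t.
\]
If $t>1/\mu$, at least half of the last $t$ blocks are good. The product of their
contraction factors is therefore at most $Ke^{-c\sqrt{\mu t}}$. This bound is
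trivial for $t\le1/\mu$. Since $\sum_{t\ge1}w_te^{-c\sqrt{\mu(t-1)}}\le K/\mu$,
iteration yields $Y_J\le K(e^{-c\sqrt{\mu J}}+\mu+\e/\mu)$.

Combining the two cases,
$EY_J\le K(e^{-c\sqrt{\mu J}}+\mu+\e/\mu+\mu ET_J)$. Hardy's inequality gives
$\sum_{m=1}^J\bar\chi_m^2\le4\sum_{k<J}\chi(k)^2$. So \eqref{tail2} with $p=d=2$
gives $ET_J\le K\sum_{k=0}^J\chi(k)$. For $n$ in block $J$, we conclude from
$E|\tth_n|^2\le2EY_J+K(\mu^2+\e)$. \qed

\begin{rem}{\rm
Theorem 3.1 of \cite{HYW} states the bound $O(\mu+\e+\e^2/\mu)$. However, the
term $\e/\mu$ cannot be reduced when $m_0\ge2$. Let $\delta$ be the least
distance between states, let $\e\le\mu$ be small, and put
$t=\lfloor\delta/(2\mu)\rfloor$. The chain jumps exactly once between times $n$
and $n+t$ with probability at least $c\e/\mu$, with $c$ independent of $\mu,\e$.
Meanwhile the estimate moves by at most $\delta/2$, so
$|\tth_n|+|\tth_{n+t}|\ge\delta/2$ on that event. Hence
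$\limsup_nE|\tth_n|^2\ge c\e/\mu$.
}\end{rem}

For comparison, we record what the standard energy argument gives for LMS.

\begin{prop}\label{lms}
Assume {\rm(A1)--(A2)}, $Ee_0=0$, and $\mu\le1$. The LMS recursion
$\theta_{n+1}=\theta_n+\mu\ph_n\pe_n$ satisfies $\sup_nE|\tth_n|^2\le K$, with
$K$ independent of the law of the regressors.
\end{prop}

\para{Proof.} Condition on the regressors. Let $\bar\al$ be the stationary mean
of the chain, and put $\xi_k=e_k+\ph_k'(\al_k-\bar\al)$. Geometric ergodicity
gives $\sup_k\sum_l|E\xi_k\xi_l|\le K$. Set $\Phi_n=I$,
$\Phi_k=\Phi_{k+1}(I-\mu\ph_k\ph_k')$, and $v_k=\Phi_{k+1}\ph_k$. Then
$\Phi_k\Phi_k'+\mu v_kv_k'\le\Phi_{k+1}\Phi_{k+1}'$, so
$\mu\sum_{k<n}|v_k|^2\le r$. In the representation
$\theta_n-\bar\al=\Phi_0(\theta_0-\bar\al)+\mu\sum_{k<n}v_k\xi_k$, the matrix
$\Phi_0$ is a contraction and the last term has second moment at most $Kr\mu$.
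\qed

\section{Divergence Properties}\label{sec:div}

\begin{thm}\label{div}
Let $r\ge2$, and let $\rho$ be an envelope. There is a process in
$\mathcal I(\rho)$, depending only on $r$ and $\rho$, with the following property.
For every chain and noise as in {\rm(A1)--(A2)}, and all $\mu$, $\theta_0$, and
$p>0$, there are $c,K>0$ such that for all $n$,
\begin{equation}\label{lower}
\min\big\{E|\tth_n|^p,\ E|\pe_n|^{p+1}\big\}
\ge c\sum_{1\le m\le n/3}m^{p/2}(\rho_m-\rho_{m+1})-K.
\end{equation}
\end{thm}

We treat constant, alternating, and stationary regressors in turn. Superscripts
$(1)$ and $(2)$ denote coordinates.

\subsection{Constant Regressors: The Idle Tone}

Let $\ph_n=(b,0,\dots,0)'$ with $b>0$, and put $h=\mu b^2$. Then
$b\theta_n^{(1)}=z+hk_n$ for an offset $z$ and integers $k_n$ with
$k_{n+1}=k_n+s_n$. Write $\al_n=a_{i_n}$. The pair $X_n=(k_n,i_n)$ is a Markov
chain. From $(k,i)$, its first coordinate decreases with probability
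\begin{equation}\label{xki}
x_{k,i}=F\big(z+hk-ba_i^{(1)}\big)
\end{equation}
and increases otherwise. Its second coordinate moves independently according to
$P^\e$. Take $N$ so large that, for all $i$, the argument in \eqref{xki} is
strictly above the support of $F$ at $k=N$ and strictly below it at $k=-N$. We
restrict the chain to $|k|\le N$ and call its transition matrix $\mathbf P_x$.

We will use the following steering argument. Suppose that $ba_i^{(1)}+e_0$ lies
in the interval $(z+hk,z+hk+h)$ with positive probability. Such a $k$ exists for
each $i$, because $F$ is continuous. With positive probability, the parameter
moves to $a_i$, stays there, and produces observations in this interval for any
prescribed number of steps. Then $k_n$ moves to $\{k,k+1\}$ and oscillates there.
So $(k,i)$ and $(k+1,i)$ are accessible from every state.

In particular, the stationary law $\pi$ is unique. Define the \emph{tone}
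\[
D(z,b)=\sum_{k,i}\pi(k,i)\sigma_x(k,i),\qquad
\sigma_x(k,i)=(-1)^k(1-2x_{k,i}).
\]
It is the stationary mean of $(-1)^{k_n}s_n=(-1)^{k_0+n}s_n$, and does not depend
on $N$.

Since there is one recurrent class, the Poisson equation
$\psi=\sigma_x-D+\mathbf P_x\psi$ has a solution. Replace the entries $x_{k,i}$
with $|k|<N$ by arbitrary numbers $\tilde x_{k,i}$. Then
\begin{equation}\label{pois}
(\sigma_{\tilde x}+\mathbf P_{\tilde x}\psi-\psi)(k,i)
=D+(\tilde x_{k,i}-x_{k,i})\Lambda(k,i),
\end{equation}
where $\Lambda(\pm N,i)=0$ and, for $|k|<N$,
\[
\Lambda(k,i)=-2(-1)^k+\sum_jP^\e_{ij}\big[\psi(k-1,j)-\psi(k+1,j)\big].
\]
For $\tilde x$ near $x$, the normalized invariant vector of
$\mathbf P_{\tilde x}$ solves a nonsingular linear system. Hence the tone is a
real analytic function $\mathcal D(\tilde x)$ there. Call $(k,i)$ \emph{active}
if the argument in \eqref{xki} belongs to the support of $F$.

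\begin{lem}\label{sens}
If $(k,i)$ is active, then $\partial\mathcal D/\partial x_{k,i}$ is nonzero and
has sign $(-1)^{k+1}$.
\end{lem}

\para{Proof.} Summing \eqref{pois} against the invariant vector of
$\mathbf P_{\tilde x}$ shows that the derivative is $\pi(k,i)\Lambda(k,i)$. Since
$(k,i)$ is active, $ba_i^{(1)}+e_0$ falls with positive probability in one of the
two open lattice intervals adjacent to $z+hk$. So $\pi(k,i)>0$ by steering.

To evaluate $\Lambda$, draw $j$ from the $i$th row of $P^\e$. Start two copies of
the chain at time $1$ from $(k-1,j)$ and $(k+1,j)$, with the same noise and the
same parameter path. Their signs agree until a step $\tau\ge1$ at which the lower
copy goes up and the upper copy goes down. Afterwards the copies coincide.
Steering merges them from any position, so $\tau<\infty$ almost surely.

At time $n$, both first coordinates have the parity of $k+n$. Iterating the
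Poisson equation for each copy and subtracting therefore gives
\[
\sum_jP^\e_{ij}\big[\psi(k-1,j)-\psi(k+1,j)\big]=2(-1)^kE(-1)^\tau .
\]
Thus $\Lambda(k,i)=-4(-1)^kP(\tau\text{ is odd})$. Finally,
$P(\tau=1)\ge P^\e_{ii}(x_{k+1,i}-x_{k-1,i})>0$. \qed

\medskip
A vanishing tone would impose a functional equation on $F$. The next lemma shows
that such an equation forces analyticity.

\begin{lem}\label{reg}
Let $f_1,\dots,f_M$ be continuous and nondecreasing near $0$. Let $G$ be real
analytic near $(f_1(0),\dots,f_M(0))$, with all first partial derivatives nonzero
at that point. Let $\lambda_1,\dots,\lambda_M$ be polynomials with
$\lambda_j(0)=0$ and distinct slopes $\lambda_j'(0)$. If
\begin{equation}\label{fe}
G\big(f_1(u+\lambda_1(v)),\dots,f_M(u+\lambda_M(v))\big)=0
\end{equation}
for all $(u,v)$ near $(0,0)$, then every $f_j$ is real analytic near $0$.
\end{lem}

\para{Proof.} In this proof $f^{(k)}$ denotes a derivative, and neighborhoods are
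shrunk finitely many times. Fix $l$ and put $\delta_j=\lambda_j-\lambda_l$. The
implicit function theorem gives an analytic $H$ with
\begin{equation}\label{fe2}
f_l(u)=H\big((f_j(u+\delta_j(v)))_{j\ne l}\big).
\end{equation}
Each $\delta_j$ with $j\ne l$ is a diffeomorphism near $0$.

Fix $u$. Monotone functions are differentiable almost everywhere. So for almost
every $v$, all the $f_j$ with $j\ne l$ are differentiable at $u+\delta_j(v)$. By
\eqref{fe2}, $f_l'(u)$ exists and is at most
$K\sum_{j\ne l}f_j'(u+\delta_j(v))$. The integral of $f_j'$ is at most the
increment of $f_j$. Integrating in $v$ thus bounds $f_l'(u)$ uniformly in $u$.
Hence every $f_l$ is Lipschitz near $0$.

Suppose next that all $f_j^{(k-1)}$ are Lipschitz, for some $k\ge1$.
Differentiating \eqref{fe2} $k$ times in $u$ gives, almost everywhere,
\[
f_l^{(k)}(u)=\sum_{j\ne l}H_j(u,v)f_j^{(k)}(u+\delta_j(v))+H_0(u,v),
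\]
where $H_0$ and the $H_j$ are Lipschitz. Integrate against a smooth probability
density in $v$ with small compact support. In the $j$th term substitute
$w=u+\delta_j(v)$. That term becomes $\int f_j^{(k)}(w)C_j(u,w)\,dw$, where $C_j$
has bounded support in $w$ and is uniformly Lipschitz in $u$. So $f_l^{(k)}$
agrees almost everywhere with a Lipschitz function. By induction, all $f_j$ are
$C^M$ near $0$.

Write $f=(f_1,\dots,f_M)$. Apply $\partial_u^{M-m}\partial_v^m$ to \eqref{fe} and
set $v=0$. For $m=0,\dots,M-1$ this gives
\[
\sum_{j=1}^M\lambda_j'(0)^m\,\partial_jG(f(u))\,f_j^{(M)}(u)
=\Psi_m\big(f(u),\dots,f^{(M-1)}(u)\big),
\]
with $\Psi_m$ analytic. The coefficient matrix is an invertible Vandermonde
matrix times an invertible diagonal matrix. Thus $f^{(M)}$ is an analytic
function of $f,\dots,f^{(M-1)}$. Solutions of analytic ordinary differential
equations are analytic. \qed

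\begin{lem}\label{tone}
Under {\rm(A1)--(A2)}, for every $\mu$ there are $z_*\in\rr$ and
$b_*\in(0,1/2)$ with $D(z_*,b_*)\ne0$.
\end{lem}

\para{Proof.} Avoiding countably many values, choose $b_0\in(0,1/2)$ so that
$2\mu b_0k\ne a_i^{(1)}-a_j^{(1)}$ for all $i,j$ and all integers $k\ne0$. Let
$e_-$ be the least point of the support of $F$, and put $z_0=e_-+b_0a_1^{(1)}$.
Then $(0,1)$ is active at $(z_0,b_0)$.

Write $(z,b)=(z_0+u,b_0+v)$. For small $u,v$, the entries $x_{k,i}$ of pairs
inactive at $(z_0,b_0)$ are constant. Group the active pairs by the value of
$(k,a_i^{(1)})$. All entries in group $j$ equal $f_j(u+\lambda_j(v))$, where
\[
f_j(u)=F\big(z_0+\mu b_0^2k-b_0a_i^{(1)}+u\big),\qquad
\lambda_j(v)=\big(2\mu b_0k-a_i^{(1)}\big)v+\mu kv^2.
\]
The slopes $\lambda_j'(0)$ are distinct by the choice of $b_0$. The tone is an
analytic function $G$ of the group values. By Lemma~\ref{sens}, each partial
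derivative of $G$ is a sum of nonzero terms of one sign.

If $D$ vanished near $(z_0,b_0)$, Lemma~\ref{reg} would make $F$ analytic near
$e_-$. This is impossible, since $F$ is zero to the left of $e_-$ and positive to
the right. \qed

\subsection{Alternating Regressors: Drift}

For $0<b<1/2$ and $0<\zeta<1$, define vectors of norm less than one by
\[
\omega_n(b,\zeta)=b\Big(1,\ \frac{(-1)^n\zeta}{\sqrt{n+1}},\ 0,\dots,0\Big)',
\qquad n\ge0.
\]
Fix $(z_*,b_*)$ from Lemma~\ref{tone}, and let $\Gamma=z_*/b_*+\mu b_*\zz$.

\begin{lem}\label{drift}
For each $R>0$ there are $\eta,c_1\in(0,1)$ and $n_1\ge1$ with the following
property. Suppose that $\ph_n=\omega_n(b,\zeta)$ and
\begin{equation}\label{start}
|\theta_0|\le R,\qquad \operatorname{dist}(\theta_0^{(1)},\Gamma)\le\eta,\qquad
|b-b_*|\le\eta,\qquad \eta/2\le\zeta\le\eta .
\end{equation}
Then $P(|\theta_n|\ge c_1\sqrt n)\ge1/2$ for all $n\ge n_1$ and every initial
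state $\al_0$.
\end{lem}

\para{Proof.} Let $z_*/b_*+\mu b_*k_0$ be a point of $\Gamma$ nearest to
$\theta_0^{(1)}$. Put $k_{n+1}=k_n+s_n$ and $X_n=(k_n,i_n)$. Take $x,D,\psi$ from
the preceding subsection at $(z_*,b_*)$, with $N$ so large that $|k_0|\le N$
whenever $|\theta_0|\le R$. By \eqref{alg},
\begin{equation}\label{coords}
\theta_n^{(1)}=\theta_0^{(1)}+\mu b(k_n-k_0),\qquad
\theta_n^{(2)}=\theta_0^{(2)}
+(-1)^{k_0}\mu b\zeta\sum_{j<n}\frac{(-1)^{k_j}s_j}{\sqrt{j+1}} .
\end{equation}
In particular $|\theta_n^{(2)}|\le R+\sqrt n$. The second coordinate therefore
contributes at most $K\eta$ to $|\pe_n|$, at all times. As long as $|k_n|\le N$,
\[
\pe_n=b_*\al_n^{(1)}+e_n-z_*-\mu b_*^2k_n+d_n,\qquad |d_n|\le K\eta .
\]
Here $K$ does not depend on $\eta$, and $d_n$ is measurable with respect to
$\mathcal F_n=\sigma(\al_0,\dots,\al_n,e_0,\dots,e_{n-1})$.

For small $\eta$, the sign points inward at $k_n=\pm N$. So $|k_n|\le N$ for all
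$n$. Since $F$ is uniformly continuous, $P(s_n=-1\,|\,\mathcal F_n)-x_{k_n,i_n}$
tends to zero uniformly as $\eta\to0$. By \eqref{pois}, we can fix
$\eta<\min(b_*/2,1/2-b_*)$ so that
\[
(-1)^{k_n}s_n=D_n+\psi(X_n)-\psi(X_{n+1})+\xi_n,\qquad |D_n-D|\le|D|/2,
\]
where the $\xi_n$ are uniformly bounded martingale differences.

Insert this in the sum in \eqref{coords}. The terms $D_n$ contribute at least
$|D|\sqrt n/2$ in absolute value. The terms involving $\psi$ contribute $O(1)$,
by summation by parts. The martingale has variance $O(\log(n+1))$. These bounds
are uniform under \eqref{start}, and $\mu b\zeta\ge\mu b_*\eta/4$. Chebyshev's
inequality finishes the proof. \qed

\subsection{Stationary Regressors: The Counterexample}

Attach to the sites $j\in\zz$ i.i.d.\ marks $(\ell_j,b_j,\zeta_j,U_j)$ with
independent components. Here $b_j$ is uniform on $(0,1/2)$, $\zeta_j$ is uniform
on $(0,1)$, $U_j$ is uniform on the unit ball of $\rr^r$, and
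\[
P(\ell_j=m)=(\rho_m-\rho_{m+1})/m,\qquad m\ge1,
\]
with the remaining mass at $0$. Say that $j$ \emph{covers} $n$ if
$j<n\le j+\ell_j$. Call $n$ \emph{free} if no site covers it. The expected number
of sites covering $n$ is $E\ell_0=\rho_1\le1/2$. So this number is finite, and
$n$ is free with probability at least $1/2$. Define
\begin{equation}\label{input}
\ph_n=\begin{cases}
U_n&\text{if $n$ is free},\\
\omega_{n-j-1}(b_j,\zeta_j)&\text{if $j$ is the least site covering $n$}.
\end{cases}
\end{equation}

\begin{lem}\label{mix}
The process \eqref{input} belongs to $\mathcal I(\rho)$.
\end{lem}

\para{Proof.} It is stationary and bounded by one. Whether $n$ is free depends
only on earlier marks, so $E\ph_0\ph_0'\ge\frac12EU_0U_0'>0$.

Deleting all sites $j\le0$ leaves $(\ph_n)_{n\ge k}$ unchanged unless one of them
covers $k$. This has probability at most
$\sum_{t\ge k}P(\ell_0\ge t)\le E[\ell_0;\ell_0\ge k]=\rho_k$. Let $A,B$ be as in
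(A3), and let $B^\circ$ be the event corresponding to $B$ after the deletion.
Since $B^\circ$ is independent of $A$,
\[
|P(A\cap B)-P(A)P(B)|=\big|E(I_A-P(A))(I_B-I_{B^\circ})\big|\le\rho_k .
\]
\qed

\para{Completion of the Proof of Theorem~\ref{div}.} We use the regressors
\eqref{input}.

\emph{Step 1: Starting an episode.} By the tightness in Theorem~\ref{mom}, there
is an $R$ with $P(|\theta_j|>R-1)\le1/4$ for all $j\ge0$. Take $\eta,c_1,n_1$
from Lemma~\ref{drift}. Let $A_j$ be the event that $j$ is free and that
\eqref{start} holds with $(\theta_{j+1},b_j,\zeta_j)$ in place of
$(\theta_0,b,\zeta)$. We claim that $P(A_j)\ge c$ for all $j\ge0$.

With probability at least $1/4$, $j$ is free and $|\theta_j|\le R-1$. Condition
on such a past and on $\al_j$. Relative to the uniform law on the unit ball,
$U_js_j$ then has density
\[
v\longmapsto1-F(-v'\tth_j)+F(v'\tth_j).
\]
This is at least one on the half-ball $\{v'\tth_j\ge0\}$. If $\tth_j^{(1)}\ge0$,
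that half-ball contains at least half of each section $\{v^{(1)}=t\}$ with
$0\le t\le1/2$. Otherwise the same holds for $-1/2\le t\le0$. So $U_j^{(1)}s_j$
has density at least $c$ on an interval of length $1/2$. The spacing of $\Gamma$
is $\mu b_*<\mu/2$. Hence $\theta_{j+1}^{(1)}$ falls within $\eta$ of $\Gamma$
with conditional probability at least $c$. The independence of $b_j$ and
$\zeta_j$ proves the claim.

The event $A_j$ is independent of $\ell_j$. On $A_j\cap\{\ell_j\ge t\}$, the
regressors at times $j+1,\dots,j+t$ are $\omega_0,\dots,\omega_{t-1}$, whatever
the later marks. For $t\ge n_1$, Lemma~\ref{drift} gives
\begin{equation}\label{episode}
P\big(|\theta_{j+1+t}|\ge c_1\sqrt t\ \big|\ A_j,\ \ell_j\big)\ge1/2
\quad\text{on }\{\ell_j\ge t\}.
\end{equation}

\emph{Step 2: The parameter error.} Fix $n$, and put $j=n-1-t$ for
$n_1\le t<n$. The events $A_j\cap\{\ell_j\ge t\}$ are disjoint, because on each
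of them $j$ is the last free time before $n$. By \eqref{episode},
\begin{equation}\label{par}
E|\theta_n|^p\ge c\sum_{n_1\le t<n}t^{p/2}P(\ell_0\ge t)
\ge c\sum_{2n_1\le m<n}m^{p/2+1}P(\ell_0=m).
\end{equation}
Since $\al_n$ is bounded, this proves the first bound in \eqref{lower}.

\emph{Step 3: The prediction error.} An error built up during an episode of
length $m$ persists for order $\sqrt m$ further steps. For $n_1\le m\le n/3$ and
integers $0\le t\le c_1\sqrt m/2$, put $j=n-1-m-t\ge0$ and
\[
C_{m,t}=A_j\cap\{\ell_j=m\}\cap\{|\theta_{n-t}|\ge c_1\sqrt m\}
\cap\{n\text{ is free}\}.
\]
The intersection of the first three events is independent of the marks after $j$.
On it, $n$ is free unless a site between $j$ and $n$ covers it, which has
probability at most $1/2$. Thus $P(C_{m,t})\ge cP(\ell_0=m)$. Steps have length
at most one, so $|\theta_n|\ge c_1\sqrt m/2$ on $C_{m,t}$.

Suppose that $C_{m,t}$ and $C_{m',t'}$ both occur, with $(m,t)\ne(m',t')$. Their
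starting sites differ, say $j<j'$. Since $j'$ is free, $j'\ge n-t$. This gives
$m'<t\le m/2$. The lengths of the events that occur therefore decrease
geometrically, and
\[
\sum_{m,t}m^{(p+1)/2}I_{C_{m,t}}\le K|\theta_n|^{p+1}I_{\{n\text{ is free}\}} .
\]
The vector $U_n$ is rotation invariant, and is independent of the pair
$(\theta_n,I_{\{n\text{ is free}\}})$. There are at least $c\sqrt m$ values of
$t$ for each $m$. Hence
\[
E|\ph_n'\theta_n|^{p+1}\ge cE\big[|\theta_n|^{p+1};\ n\text{ is free}\big]
\ge c\sum_{n_1\le m\le n/3}m^{p/2+1}P(\ell_0=m).
\]
Since $y_n$ is bounded, the second bound in \eqref{lower} follows. \qed

\para{Proof of Theorem~\ref{main}.} If (i) holds, monotonicity gives
$\rho_k=O(k^{-p/2})$. Theorem~\ref{mom} then yields (ii) and (iii). Conversely,
$m^{p/2}\ge c\sum_{k\le m}k^{p/2-1}$ and $\rho_m\to0$, so
\[
\sum_{m\ge1}m^{p/2}(\rho_m-\rho_{m+1})\ge c\sum_{k\ge1}k^{p/2-1}\rho_k .
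\]
If (i) fails, both moments in \eqref{lower} tend to infinity. So (ii) and (iii)
fail. \qed

\begin{rem}{\rm
The counterexample can be made a martingale difference sequence, so that its
spectrum is flat. Add an independent fair sign to each mark, and multiply $\ph_n$
by the sign at site $n$. The proof of Lemma~\ref{mix} is unchanged. The effect on
$\theta_n$ and $|\pe_n|$ is the same as that of multiplying each $e_n$ by this
sign instead. The resulting noise still satisfies (A2).
}\end{rem}

\section{Rates of Divergence}\label{sec:rate}

For polynomial envelopes, the upper and lower bounds have the same order. They
also show that bounded data can produce estimates with power-law tails. Put
\[
\kappa_n=\begin{cases}
n^{p/2-\gamma},&0<\gamma<p/2,\\
\log n,&\gamma=p/2.
\end{cases}
\]

\begin{thm}\label{rate}
Assume {\rm(A1)--(A2)} and $r\ge2$, and let $\rho_k=k^{-\gamma}/2$ with
$\gamma>0$.
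\begin{itemize}
\item[\rm(a)] Let $p\ge2\gamma$. For every process in $\mathcal I(\rho)$, both
$E|\tth_n|^p$ and $n^{-1}\sum_{k<n}E|\pe_k|^{p+1}$ are $O(\kappa_n)$. For the
process \eqref{input}, both are at least $c\kappa_n$ for all large $n$.
\item[\rm(b)] For every process in $\mathcal I(\rho)$,
$\sup_nP(|\tth_n|>u)\le Ku^{-2\gamma}$ for $u\ge1$. For the process
\eqref{input}, $P(|\tth_n|>u)\ge cu^{-2\gamma}$ whenever $1\le u\le c\sqrt n$.
\end{itemize}
\end{thm}

\para{Proof.} Part (a) follows from Theorems~\ref{mom} and~\ref{div}, since
$\rho_m-\rho_{m+1}\ge cm^{-\gamma-1}$.

For large $u$, Lemma~\ref{path} shows that $|\tth_n|>u$ implies $T_J>cu^2$, with
$J=\lfloor n/L\rfloor$. Choose $d$ with $\bar\chi_m^{\,d}=O(m^{-\gamma})$, and
sum \eqref{tail1} over the powers of two $m$ with $16dm>cu^2$. This gives the
upper bound in (b).

For the lower bound, fix $K_1\ge n_1$ with $c_1\sqrt{K_1}>1+\max_i|a_i|$. Suppose
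that $2K_1u^2<n$, and use the disjoint events of Step 2 with
$K_1u^2\le t\le2K_1u^2$. Each has probability at least
$cP(\ell_0\ge t)\ge ct^{-\gamma-1}$. Given any one of them, $|\tth_n|>u$ with
probability at least $1/2$, by \eqref{episode}. Summing over $t$ finishes the
proof. \qed

\section{A Numerical Example}\label{sec:ex}

The tone can be computed exactly when $\al_n\equiv0$ and the noise is uniform on
$[-1,1]$. For an integer $M\ge2$, put $\nu=M-1/2$, $h=2/\nu$, and $z=-1$. The
recurrent states are $0,\dots,M$, with $x_k=k/\nu$ for $k<M$ and $x_M=1$. Thus
\[
E[s_n\,|\,k_n=k]=-h(k-\nu/2)+I_{\{k=M\}}/\nu .
\]
Let $S$ be the stationary mean of $(-1)^{k_n}(k_n-\nu/2)$. Stationarity gives
$S=-S-D$, and the last display gives $D=-hS+(-1)^M\pi(M)/\nu$. Therefore
\[
D=\frac{(-1)^M\pi(M)}{M-3/2}\ne0 .
\]
For $M=2,3,4$, the values are $1/3$, $-1/23$, and $1/91$. For a given $\mu$, any
$M$ with $\nu>8/\mu$ provides the pair $z_*=-1$, $b_*=\sqrt{h/\mu}$ in
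Lemma~\ref{tone}.

Here $g$ is linear on the support of the noise. The whole tone comes from rare
visits to the one state at which $g$ saturates. In fact, as long as
$|\ph_n'\tth_n|\le1$, the process $\tth_n/\mu$ follows the update rule of the
self-balancing walk of Alweiss, Liu, and Sawhney \cite{ALS}, with parameter
$1/\mu$. Their analysis shows that, from $\tth_0=0$ and for any nonrandom
regressors in the unit ball, the error stays in the unit cube with high
probability for a time exponential in $1/\mu$. For this noise and a small
stepsize, the divergence in Theorem~\ref{div} is therefore a very long-run
effect. Our thresholds hold for every stepsize, and the orders in $n$ and $u$ in
Theorem~\ref{rate} are sharp. We have not determined the best dependence of the
lower-bound constants on $\mu$.

\end{document}
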